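\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\model}[1]{\sC^{(\le k)}_{p,#1}}

\title{Saturation of Higher Order Factor Analysis Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
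\subjclass[2020]{62R01, 62H25, 44A60, 14P10}
\keywords{factor analysis model, higher-order cumulants, number of factors, semialgebraic sets}

\begin{document}

\begin{abstract}
The $k$th-order factor analysis model consists of the cumulants up to order $k$ of $p$ observed variables that depend linearly on $m$ independent factors and on independent noise. We determine how this model behaves when the number of factors is unrestricted. For all $p$ and $k$, there is a finite number $\sigma_k(p)$ of factors beyond which the model stops growing. Hence the cumulants of all linear mixtures of independent variables form a semialgebraic set. We prove that $\sigma_k(p)$ grows polynomially in $p$ if and only if $k\le5$. It has order $p^2$ for $k=3$, is asymptotic to $p^4/24$ for $k=4$, has order $p^4$ for $k=5$, and equals $k^{\Theta(p)}$ for $k\ge6$. From order six on, exponentially many factors are needed on nonempty open sets of cumulants, although the ambient dimension is polynomial. Finally, we give a sharp inequality on cumulants of order at most four that holds for any number of factors. It shows that for $k\ge 4$ and $p\ge2$ the saturated model can still be refuted.
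\end{abstract}

\maketitle

\section{Introduction}

Factor analysis explains the dependence among the coordinates of an observed random vector $X\in\R^p$ through an equation
\begin{equation}\label{eq: model}
X=\Lambda Y+\varepsilon\,,\qquad\Lambda\in\R^{p\times m}\,,
\end{equation}
in which the {\em factors} $Y_1,\ldots,Y_m$ and the noise variables $\varepsilon_1,\ldots,\varepsilon_p$ are mutually independent. The number $m$ is rarely known, and one usually raises it until the model fits. For covariance matrices this procedure always ends, because every covariance matrix can be reproduced with $p$ factors.

Without Gaussianity, the cumulants of higher order carry additional information. Ardiyansyah and Sodomaco \cite{AS} introduced the {\em $k$th-order factor analysis model} $\model{m}$, which collects the cumulant tensors of orders $2,\ldots,k$ of the vectors \eqref{eq: model}. With model selection in mind, they extended the dimension count of \cite{DSS} to these tensors, for $m<p$ and lower triangular $\Lambda$, and they studied when the codimension is positive. In the non-Gaussian setting there is no reason to stop at $m<p$, as larger numbers of factors can be identified \cite{BR,WS}. When $m$ is large, however, the codimension is zero, and dimension no longer separates the members of the chain
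\begin{equation}\label{eq: chain}
\model{0}\subset\model{1}\subset\model{2}\subset\cdots\,.
\end{equation}
Three questions then arise. Does the chain become stationary? If so, after how many steps? Does its union contain the cumulants of every distribution? The union is of interest beyond factor analysis. It contains the cumulants of every linear structural equation model with independent errors, whatever the graph and however many variables are hidden.

We answer the three questions for every order $k$. The chain \eqref{eq: chain} increases strictly up to a finite index $\sigma_k(p)$, which we call the {\em saturation number}, and is constant afterwards. The other two answers are in Table \ref{tab: summary}.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c|c}
$k$ & $2$ & $3$ & $4$ & $5$ & $\ge6$\\\hline
$\sigma_k(p)$ & $\Theta(p)$ & $\Theta(p^2)$ & $p^4/24+O(p^3)$ & $\Theta(p^4)$ & $k^{\Theta(p)}$\\\hline
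fits every distribution & yes & yes & no & no & no
\end{tabular}
\vspace{5pt}
\caption{The saturated model for fixed $k$ and $p\to\infty$. The implied constants are absolute. The column $k=2$ is classical.}\label{tab: summary}
\end{table}

The main point is the transition at order six. The model lives in a space of dimension $O(p^k)$ and has full dimension after $O(p^k)$ steps. For $k\ge6$ it nevertheless gains a new open set at each of exponentially many further steps.

This is in contrast with the neighbouring decomposition problems. If the cumulants of the factors are allowed to be arbitrary numbers, then \eqref{eq: model} becomes a simultaneous Waring decomposition \cite{AGMO}, and the maximal real rank is at most twice the generic complex rank \cite{BT}. If sums of independent variables are replaced by mixtures of point masses, then the number of atoms needed is bounded by the number of prescribed moments \cite{Richter}, and this is asymptotically sharp in even degree at least four \cite{dDK}. Both upper bounds use the fact that the summands form a cone. The cumulant vectors of real random variables do not form a cone, so even the finiteness of $\sigma_k(p)$ needs an argument. Ours adapts the degree principle for symmetric and multisymmetric polynomials \cite{Timofte,GRW}.

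As for the third question, the goodness-of-fit tests of \cite{SD,LWL} assume that the number of sources is given. For time series, Bickel and B\"uhlmann \cite{BB} showed that the closure of the class of linear processes is very large, because it contains Poisson sums. Such sums belong to our saturated model as well. Even so, the whole model satisfies an explicit spectral inequality, which the uniform distribution on a sphere violates by a factor of order $\sqrt p$. We are not aware of earlier work on the stabilization of \eqref{eq: chain}, or on this inequality.

Section \ref{sec: prelim} fixes the notation and collects the facts on univariate cumulants that we need. In Section \ref{sec: main} we prove finiteness (Theorem \ref{thm: finite}), the polynomial estimates for $k\le5$ (Theorem \ref{thm: low}), the exponential lower bound for $k\ge6$ (Theorem \ref{thm: exp}), and the inequality (Theorem \ref{thm: ineq}).

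\section{Preliminaries on cumulants of independent sums}\label{sec: prelim}

\begin{notation}
Fix $k\ge2$. All random variables have finite moments up to order $k$. We write $\sC^{(r)}_X\in\Sym^r(\R^p)$ for the $r$th cumulant tensor of $X\in\R^p$, and $\kappa_r(Y)$ for the $r$th cumulant of a real variable $Y$. The {\em tuple} of $X$ is $(\sC_X^{(2)},\ldots,\sC_X^{(k)})$. It is invariant under translations of $X$ and lies in a space of dimension
\[
N_k\coloneqq\binom{p+k}{k}-p-1\,.
\]
A variable is {\em standardized} if it has mean $0$ and variance $1$. A {\em Rademacher variable} $\xi$ is uniform on $\{-1,1\}$, and we set $c_r\coloneqq\kappa_r(\xi)$. The expansion of $\log\cosh t$ gives $c_2=1$, $c_4=-2$, $c_6=16$, and $c_r>0$ whenever $r\equiv2\pmod 4$. Closures are taken in the Euclidean topology.
\end{notation}

\begin{definition}
Following \cite{AS}, the {\em $k$th-order factor analysis model} $\model{m}$ is the set of tuples of all vectors \eqref{eq: model}. No condition is imposed on $\Lambda$. The {\em saturated model} and the {\em saturation number} are
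\[
\model{\infty}\coloneqq\bigcup_{m\ge0}\model{m}\,,\qquad\sigma_k(p)\coloneqq\inf\left\{m\mid\model{m}=\model{\infty}\right\}\,.
\]
\end{definition}

It is convenient to count the noise variables as factors. Let $\sF_m$ be the set of tuples of the sums $X=\sum_{l=1}^mY_lv_l$, where $v_l\in\R^p$ and the $Y_l$ are independent. We call the terms $Y_lv_l$ {\em summands}. Then
\begin{equation}\label{eq: sandwich}
\sF_m\subset\model{m}\subset\sF_{m+p}\,,\qquad\model{m+1}=\model{m}+\sF_1\,,
\end{equation}
where the last equality comes from the additivity of cumulants:
\begin{equation}\label{eq: additivity}
\sC_X^{(r)}=\sum_{l=1}^m\kappa_r(Y_l)\,v_l^{\otimes r}\,.
\end{equation}
By \eqref{eq: sandwich}, as soon as two consecutive members of \eqref{eq: chain} coincide, so do all later ones.

We use the following classical results on truncated moment problems, see \cite{Richter} and \cite[Chapters 1 and 9]{Schmudgen}.

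\begin{proposition}\label{prop: moments}
\leavevmode
\begin{itemize}
\item[$(a)$] The integrals of $s$ integrable functions against a positive measure are reproduced by a positive measure with at most $s$ atoms. In particular, every real variable has the same cumulants up to order $k$ as a variable with at most $k+1$ values.
\item[$(b)$] A triple $(\kappa_2,\kappa_3,\kappa_4)$ with $\kappa_2>0$ consists of the cumulants of a real variable if and only if it satisfies Pearson's inequality
\begin{equation}\label{eq: Pearson}
\kappa_4\ge\kappa_3^2/\kappa_2-2\kappa_2^2\,.
\end{equation}
If the inequality is strict, then $\kappa_5$ can also be prescribed arbitrarily.
\item[$(c)$] The tuple of a real variable with infinite support is an interior point of the set of tuples of real variables.
\end{itemize}
\end{proposition}

\begin{remark}\label{rmk: full}
Suppose that $m\ge\binom{p+k-1}{k}$. For general $v_1,\ldots,v_m$, the tensors $v_l^{\otimes r}$ span $\Sym^r(\R^p)$ for every $r\le k$. Hence the polynomial parametrization of $\model{m}$ by loadings and univariate cumulants is a submersion at a general point. The parameter set is contained in the closure of its interior, as one sees by adding small Gaussian variables and using Proposition \ref{prop: moments}$(c)$. Therefore $\model{m}$ has dimension $N_k$ and is contained in the closure of its interior.
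\end{remark}

\begin{proposition}\label{prop: lower}
Let $r\ge4$ be even. The cumulant $\kappa_r$ is bounded below on standardized variables. If a sequence of standardized variables $Y$ satisfies $\kappa_4(Y)\to-2$, then $\liminf\kappa_r(Y)\ge c_r$.
\end{proposition}

\begin{proof}
Let $Y$ be centered and let $r\ge4$ have any parity. The difference $\kappa_r(Y)-\E Y^r$ is a linear combination of products of two or more moments, whose orders are at least $2$ and add up to $r$. Log-convexity of the absolute moments gives
\begin{equation}\label{eq: cumulant vs moment}
|\kappa_r(Y)-\E Y^r|\le C_r\,\E Y^2\;\E|Y|^{r-2}\,.
\end{equation}
For standardized $Y$ and even $r$, we get $\kappa_r(Y)\ge\E Y^r-C_r(\E Y^r)^{1-2/r}$. This proves the first assertion, and the second one along subsequences with $\E Y^r\to\infty$. If $\kappa_4(Y)\to-2$, then $\E(Y^2-1)^2\to0$, so $Y\to\xi$ in distribution. Along subsequences with $\E Y^r$ bounded, the moments of order less than $r$ converge to those of $\xi$, while $\E Y^r\ge1=\E\xi^r$.
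\end{proof}

The next fact is responsible for the transition at order six: a linear function of the cumulants has a strict local minimum at the Rademacher law. For $k\le 5$ no such function exists, as Claim 1 in the proof of Theorem \ref{thm: low} and Proposition \ref{prop: moments}$(b)$ show.

\begin{proposition}\label{prop: local min}
For a centered variable $W$ with finite sixth moment, set
\[
D(W)\coloneqq44\,\kappa_2(W)+23\,\kappa_4(W)+\kappa_6(W)-14\,.
\]
If $(\kappa_2,\kappa_4,\kappa_6)(W)$ is close enough to $(1,-2,16)$, then $D(W)\ge0$ and
\[
|\kappa_r(W)-c_r|\le C\sqrt{D(W)}\qquad\text{for }r\in\{2,4,6\}\,,
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
Put $U=W^2-1$, $A=\E U^2$, $d=\E U$ and $s=\E[WU]=\E W^3$. By hypothesis $A$ is small, and $|d|\le\sqrt A$. With $\mu_r=\E W^r$ we have $\kappa_4=\mu_4-3\mu_2^2$ and $\kappa_6=\mu_6-15\mu_4\mu_2-10\mu_3^2+30\mu_2^3$. Substituting, we find
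\[
D(W)=\E[(WU)^2]+10A-9d^2-10s^2+30d^3-15dA\,.
\]
Now $\E[(WU)^2]\ge s^2$. Bessel's inequality for $U$ and the orthogonal functions $1,W$ gives $d^2+s^2/(1+d)\le A$. Hence
\[
D(W)\ge10A-9(d^2+s^2)-O(A^{3/2})\ge A-O(A^{3/2})\ge A/2\,.
\]
Since $\kappa_2-1=d$ and $\kappa_4+2=A-4d-3d^2$, the estimate follows for $r=2,4$. The case $r=6$ then follows from the definition of $D(W)$.
\end{proof}

\section{Main results}\label{sec: main}

We begin with the stabilization of the chain \eqref{eq: chain}.

\begin{theorem}\label{thm: finite}
For all $p\ge1$ and $k\ge2$ we have
\[
\sigma_k(p)\le(3k+2)^{p+2k(k+1)}\,.
\]
In particular, the saturated model $\model{\infty}$ is semialgebraic.
\end{theorem}

\begin{proof}
The idea is to force many summands to be identically distributed, and then to merge them. The following claim is a variant of the degree principle of \cite{Timofte,GRW}.

\smallskip
\noindent{\bf Claim 1.} Let $B=\prod_{a=1}^M[\alpha_a,\beta_a]$, and let $\varphi\colon\R^M\to\R^N$ be a polynomial map of degree at most $\delta$. For any $z_1,\ldots,z_n\in B$ there are $z_1',\ldots,z_n'\in B$, taking at most $(\delta+2)^M$ distinct values, such that $\sum_i\varphi(z_i')=\sum_i\varphi(z_i)$.

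\smallskip
Let $y=\sum_i\varphi(z_i)$. For $\eta>0$, choose a point $(z_1',\ldots,z_n')\in B^n$ that minimizes
\[
\Big\|\sum_i\varphi(z_i')-y\Big\|^2+\eta\sum_{i,a}(z_{i,a}')^{\delta+1}\,,
\]
and put $\ell=2(\sum_i\varphi(z_i')-y)$. Every $z_i'$ is a solution $x\in\R^M$ of the same system
\[
(x_a-\alpha_a)(x_a-\beta_a)\left(\eta(\delta+1)x_a^\delta+\frac{\partial\langle\ell,\varphi\rangle}{\partial x_a}(x)\right)=0\,,\qquad a=1,\ldots,M\,.
\]
The part of top degree of the $a$th equation is a nonzero multiple of $x_a^{\delta+2}$. So the quotient ring is spanned by the monomials with all exponents less than $\delta+2$, and there are at most $(\delta+2)^M$ solutions. Comparison with $(z_1,\ldots,z_n)$ shows that $\|\ell\|^2=O(\eta)$. A limit point of the minimizers as $\eta\to0$ proves Claim 1.

\smallskip
Let $K=k(k+1)$. To $z=(v,x,w)\in\R^p\times\R^K\times[0,1/K]^K$ we attach the tuple $\varphi(z)$ of $Yv$, where $Y$ puts mass $w_s$ at $x_s$ and the remaining mass at $0$. The map $\varphi$ is polynomial of degree at most $3k$.

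The tuple of every summand has this form. Indeed, by Proposition \ref{prop: moments}$(a)$ we may assume that $Y$ has at most $k+1$ values, and after a translation the most likely value is $0$. The other atoms have total mass at most $k/(k+1)$. They can be split into at most $Kk/(k+1)+k=K$ pieces of mass at most $1/K$.

Thus any element of $\model{\infty}$ equals $\sum_i\varphi(z_i)$, with all $z_i$ in a box whose last $K$ sides are $[0,1/K]$. We apply Claim 1. Independent summands with the same parameter $z$ have the same vector $v$, so their sum is a single summand. This gives the bound. Finally, $\sF_m$ is a polynomial image of a semialgebraic set for every $m$, and it equals $\model{\infty}$ for large $m$.
\end{proof}

Up to order five, a much smaller number of factors is enough.

\begin{theorem}\label{thm: low}
\leavevmode
\begin{itemize}
\item[$(i)$] The model $\sC^{(\le3)}_{p,\infty}$ contains the tuple of every random vector, and $\sigma_3(p)=\Theta(p^2)$.
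\item[$(ii)$] We have $\binom p2+\binom p3+\binom p4\le\sigma_4(p)\le\binom{p+4}{4}-p-1$.
\item[$(iii)$] We have $\sigma_5(p)=\Theta(p^4)$.
\end{itemize}
\end{theorem}

\begin{proof}
For $z=(z_2,z_3,z_4)\in\R^3$ and a unit vector $u\in\R^p$, we write $z\cdot u=(z_ru^{\otimes r})_{r=2}^4$. For $M>0$, consider the closed set
\[
P_M=\{0\}\cup\left\{z\in\R^3\mid z_2>0,\ |z_3|\le Mz_2,\ z_3^2/z_2-2z_2^2\le z_4\le M^2z_2\right\}\,.
\]
By Proposition \ref{prop: moments}$(b)$, the union of the sets $P_M$ is the set of all cumulant triples.

\smallskip
\noindent{\bf Claim 1.} For every nonzero $z\in P_M$ there is a vector $d(z)\ne0$ such that, for all small $s\ne0$ of either sign, $z+s\,d(z)$ lies in $P_M$ and satisfies \eqref{eq: Pearson} strictly.

\smallskip
If \eqref{eq: Pearson} is strict at $z$, take $d(z)=z$. Otherwise put $a=z_3/z_2$ and $d(z)=(1,a,a^2-4z_2)$. Along this line the ratio of the first two coordinates is constant, and the difference between the two sides of \eqref{eq: Pearson} is $2s^2$. The remaining constraint is inactive, because $z_4=a^2z_2-2z_2^2<M^2z_2$.

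\smallskip
\noindent{\bf Claim 2.} For $k=4$, every element of $\sF_n$ belongs to $\sF_{N_4}$.

\smallskip
Write the element as $y=\sum_{i=1}^nz_i\cdot u_i$, with all $z_i\in P_M$ for some $M$. We fix the $u_i$ and consider all $(z_i)\in P_M^n$ that satisfy this equation. They form a compact set, since the variances add up to the trace of the covariance matrix. Choose a point that maximizes $\sum_i\|z_i\|^2$. If more than $N_4$ of the $z_i$ were nonzero, there would be a nontrivial relation $\sum_i\gamma_i\,d(z_i)\cdot u_i=0$ among them. By Claim 1, both points $(z_i\pm s\gamma_id(z_i))_i$ would be feasible for small $s$. This contradicts strict convexity, and proves Claim 2 and the upper bound in $(ii)$.

\smallskip
\noindent{\bf Claim 3.} For $k=4$, if $\sF_m=\sC^{(\le4)}_{p,\infty}$, then $m\ge\sum_{j=1}^4\binom pj$.

\smallskip
As in \cite{dDK}, we use measures on a grid. The vectors $\psi(x)=(x^{\otimes r})_{r=2}^4$ with $x\in\{0,1\}^p$ span a space of dimension $\sum_{j=1}^4\binom pj$, since their distinct coordinates are the squarefree monomials of degrees $1$ to $4$. For general weights $w_x>0$, the vector $y=\sum_xw_x\psi(x)$ is therefore not a linear combination of fewer than $\sum_{j=1}^4\binom pj$ of them.

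Using Poisson factors, we see that $\eta y\in\sC^{(\le4)}_{p,\infty}$ for every $\eta>0$. Write $\eta y=\sum_{l=1}^mz_l\cdot u_l$. Taking traces gives $\sum_lz_{l,2}=O(\eta)$ and $\sum_lz_{l,4}=O(\eta)$, so \eqref{eq: Pearson} implies $z_l=O(\eta)$. We divide by $\eta$ and let $\eta\to0$ along a subsequence. This yields
\[
y=\sum_{l=1}^m(\alpha_l,\beta_l,\gamma_l)\cdot u_l\,,\qquad\alpha_l,\gamma_l\ge0\,,\quad\beta_l^2\le\alpha_l\gamma_l\,,
\]
with new unit vectors $u_l$. The polynomial $\sum_j(x_j^2-2x_j^3+x_j^4)$ vanishes on the grid. Pairing it with $y$ gives
\[
\sum_{l,j}u_{l,j}^2\left(\alpha_l-2\beta_lu_{l,j}+\gamma_lu_{l,j}^2\right)=0\,,
\]
and all terms are nonnegative. If $(\alpha_l,\beta_l,\gamma_l)\ne0$, then every nonzero coordinate of $u_l$ equals the double root $t_l$ of $\alpha_l-2\beta_lt+\gamma_lt^2$. So $u_l=t_lx$ with $x\in\{0,1\}^p$, and the $l$th term of $y$ is $\gamma_lt_l^4\psi(x)$. This proves Claim 3. Together with \eqref{eq: sandwich}, it completes the proof of $(ii)$.

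\smallskip
\noindent{\bf Claim 4.} Let $k\in\{3,5\}$, let $G$ be a positive semidefinite matrix with image $U$, and let $T\in\Sym^k(U)$. The tuple with covariance $G$, top cumulant $T$ and all other cumulants zero belongs to $\sF_m$ for some $m=O(p^{k-1})$.

\smallskip
A form of degree $k$ is a sum of $O(p^{k-2})$ products of a monomial and a quadratic form. We diagonalize the quadratic forms and apply the polarization identity to each product of $k$ linear forms. Since $k$ is odd, this gives $T=\sum_lv_l^{\otimes k}$ with $O(p^{k-1})$ vectors $v_l\in U$. By Proposition \ref{prop: moments}$(b)$, there are variables $Y_l$ with variance $\eta>0$, with $\kappa_k=1$, and with vanishing intermediate cumulants. For small $\eta$ the matrix $G-\eta\sum_lv_lv_l^T$ is positive semidefinite, and $p$ Gaussian summands account for it. This proves Claim 4.

\smallskip
A centered random vector takes its values in the image of its covariance matrix. So Claim 4 gives $(i)$, except for the lower bound. That bound follows from $\dim\sC^{(\le3)}_{p,m}\le m(p+1)+2p$ and Remark \ref{rmk: full}.

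For $(iii)$, we have $\sigma_5(p)\ge\sigma_4(p)$, because the models of order five project onto those of order four. Conversely, take a sum of nondegenerate summands with unit vectors $u_i$ and triples $z_i$. Choose a relation $\sum_i\gamma_i\,d(z_i)\cdot u_i=0$ with maximal support $I$. At most $N_4$ indices lie outside $I$. We replace $z_i$ by $z_i+s\gamma_id(z_i)$ for a small $s\neq0$. Now \eqref{eq: Pearson} is strict for all $i\in I$, so the fifth cumulants can be kept as they were, and the tuple does not change.

For the same reason, we can then lower the variance of each summand in $I$ by a small $\eta>0$. This removes from the covariance matrix the term $G=\eta\sum_{i\in I}u_iu_i^T$, whose image $U$ is spanned by these $u_i$. We apply Claim 2 inside $U$ to replace the summands in $I$ by at most $N_4$ finitely supported summands, whose sum has the same cumulants up to order four. What is missing from the original tuple is $(G,0,0,T)$ for some $T\in\Sym^5(U)$. By Claim 4, a total of $2N_4+O(p^4)$ summands is enough.
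\end{proof}

We come to the central result. It shows that from order six on, the bound of Theorem \ref{thm: finite} is correct up to a constant factor in the exponent.

\begin{theorem}\label{thm: exp}
Let $k\ge6$ and $p\ge9$. Let $b$ be the largest integer such that $b\equiv2\pmod4$ and $3b\le k$, and put $n=b^{\lfloor(p-2)/7\rfloor}$. There is a sum of $n$ Rademacher summands in $\R^p$ whose tuple is not in the closure of $\sF_{n-1}$. In particular,
\[
\sigma_k(p)\ge b^{\lfloor(p-2)/7\rfloor}-p\,,
\]
and $\sigma_k(p)=k^{\Theta(p)}$ as $p\to\infty$.
\end{theorem}

\begin{proof}
The $n$ summands will have rapidly decreasing sizes, and we recover them one at a time from any competing representation. The difficulty is that a small error in a large summand could hide all the smaller ones. Claims 1 and 2 exclude this: the first controls the directions of the large summands, and the second controls their cumulants.

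\smallskip
\noindent{\bf The construction.} By appending zero coordinates, we may assume that $p=7q+2$ and $n=b^q$. We define functions $h_0,\ldots,h_q$ on $\{0,\ldots,n-1\}$ by repeated folding, as in the iteration of a tent map. Let $h_0(i)=i$. For $0\le a<q$, put $B_a=b^{q-a-1}$, write $h_a(i)=sB_a+t$ with $0\le s<b$ and $0\le t<B_a$, and set
\[
h_{a+1}(i)=\begin{cases}t&\text{if $s$ is even}\,,\\B_a-1-t&\text{if $s$ is odd}\,.\end{cases}
\]
Then $0\le h_{a+1}<B_a$ and $h_q=0$. We extend each $h_a$ to $[0,n-1]$ by linear interpolation. Its slopes lie in $[-1,1]$. Let $\iota=h_0$ be the identity function, and put
\[
\sE=\{w\iota\mid1\le w\le9\}\cup\{w\iota+h_a\mid2\le w\le8,\ 1\le a\le q-1\}\,,
\]
where $w$ is an integer. This is a set of $p$ functions, with all slopes in $[1,9]$. We call the functions $\iota$, $2\iota$, $2\iota+h_a$ and $3\iota+h_a$, for $1\le a\le q-1$, {\em basic}. Their slopes are at most $4$. If $e\in\sE$ is not basic, then $e-\iota$ and $e-2\iota$ belong to $\sE$.

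We index the coordinates $y_e$ of $\R^p$ by $\sE$. For $0<\rho<1$ and $\theta\in[0,n-1]$, define
\[
\lambda(\theta)=\big(\rho^{e(\theta)}\big)_{e\in\sE}\,,\qquad X_\rho=\sum_{i=0}^{n-1}\xi_i\,\lambda(i)\,,
\]
where the $\xi_i$ are independent Rademacher variables. We show that $X_\rho$ has the required property for all small $\rho$.

Suppose not. Then, along a sequence $\rho\to0$, there are sums $\sum_{l=0}^{n-2}Y_lv_l$ with standardized $Y_l$ whose tuples are within distance $\exp(-1/\rho)$ of the tuple of $X_\rho$. All limits below refer to this sequence, and implied constants may depend on $p$ and $k$. By \eqref{eq: additivity}, every form $F$ of degree $r\in\{2,\ldots,k\}$ with bounded coefficients satisfies
\begin{equation}\label{eq: test}
\sum_l\kappa_r(Y_l)\,F(v_l)=c_r\sum_iF(\lambda(i))+O(\exp(-1/\rho))\,.
\end{equation}
The last term is smaller than every power of $\rho$, and will be absorbed in the other error terms.

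Let $0\le j\le n-1$. We say that the first $j$ summands are {\em matched} if, for all $i<j$,
\[
t_{i,e}\coloneqq\frac{v_{i,e}}{\rho^{e(i)}}\to1\quad\forall\,e\in\sE\,,\qquad\kappa_4(Y_i)\to-2\,,\qquad\kappa_6(Y_i)\to16\,.
\]
In this case we put $V_e=\sum_{l\ge j}v_{l,e}^2$. We call a choice of $\theta=\theta(\rho)\in[j-1,j]$ with $\theta\ge0$ {\em admissible} if all the ratios
\[
\tau_e\coloneqq V_e/\rho^{2e(\theta)}
\]
are bounded. In Claims 1, 2 and 3 we assume that the first $j$ summands are matched and that $\theta$ is admissible. For $i<j$ we write $R_i=\rho^{i-\theta}\ge1$ and $W_i=t_{i,\iota}Y_i$. Proposition \ref{prop: local min} applies to $W_i$ for small $\rho$.

\smallskip
\noindent{\bf Claim 1.} For all $i<j$ and $e\in\sE$, we have $t_{i,e}/t_{i,\iota}=1+o(R_i^{-18})$.

\smallskip
For $0\le a\le q$ let $f_a=8\iota+h_a\in\sE$, so that $f_0=9\iota$ and $f_q=8\iota$. Consider the forms
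\begin{align*}
G_e&=y_{9\iota}\,(y_e\,y_{9\iota}-y_{e+\iota}\,y_{8\iota})\,,\\
H_a&=\prod_{s\text{ even}}\left(\rho^{sB_a}y_{f_{a+1}}-y_{f_a}\right)\prod_{s\text{ odd}}\left(y_{f_{a+1}}y_{f_a}-\rho^{(s+1)B_a-1}y_{8\iota}^2\right)\,,
\end{align*}
where $e,e+\iota\in\sE$, $0\le a<q$, and $0\le s<b$. The binomial in $G_e$ vanishes at every $\lambda(i)$ with $i$ an integer. Exactly one factor of $H_a$ vanishes at such a point, namely the one with $s=\lfloor h_a(i)/B_a\rfloor$. In each of the other factors, the two terms are different powers of $\rho$.

Let $G$ be one of these forms. The degree of $G^2$ is $6$ or $3b$, so it is at most $k$ and congruent to $2$ modulo $4$. We apply \eqref{eq: test} to $G^2$. By Proposition \ref{prop: lower}, the coefficients of the matched summands are bounded below by a positive constant, and all other coefficients are bounded below. Let $|G|_\theta$ be the product, over the factors of $G$, of the largest absolute value of a term at $\lambda(\theta)$. Admissibility gives $G(v_l)=O(|G|_\theta)$ for $l\ge j$. Hence $G(v_i)=O(|G|_\theta)$ for $i<j$ as well.

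The exponents of the terms in the two factors of $G_e$ have slopes at least $9$ and $10$. The form $H_a$ has degree at least $3$, and its variables have slopes at least $7$. In both cases $|G|_\theta\le R_i^{-19}|G|_i$, and therefore
\[
G(v_i)=O\left(R_i^{-19}\,|G|_i\right)\,.
\]
Since $t_{i,e}\to1$, each factor of $G$ that does not vanish at $\lambda(i)$ is asymptotic at $v_i$ to its largest term. So the two terms of the vanishing factor have ratio $1+O(R_i^{-19})$ at $v_i$. With $\zeta_a=t_{i,f_a}/t_{i,8\iota}$, this reads
\[
\frac{t_{i,e+\iota}}{t_{i,e}}=\zeta_0\left(1+O(R_i^{-19})\right)\,,\qquad\zeta_{a+1}=\zeta_a^{\pm1}\left(1+O(R_i^{-19})\right)\,.
\]
As $\zeta_q=1$, all the $\zeta_a$ equal $1+O(R_i^{-19})$. Every element of $\sE$ is joined to some $f_a$ by steps $\pm\iota$ within $\sE$. Hence $t_{i,e}/t_{i,\iota}-1=O(R_i^{-19})$. This quantity is also $o(1)$, so it is $o(R_i^{-18})$, and Claim 1 follows.

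\smallskip
\noindent{\bf Claim 2.} If $e\in\sE$ is not basic, then
\begin{equation}\label{eq: energy}
44\,\tau_e+\sum_{i<j}\rho^{2e(i)-2e(\theta)}D(W_i)\le O(\tau_\iota)+O(\rho^{2(j-\theta)})+o(1)\,.
\end{equation}

\smallskip
We add the identities \eqref{eq: test} for the three forms
\[
44\,y_e^2\,,\qquad23\,y_\iota^2\,y_{e-\iota}^2\,,\qquad y_\iota^4\,y_{e-2\iota}^2\,.
\]
The three monomials take the same value $\rho^{2e(i)}$ at $\lambda(i)$, so the right-hand side is $14\sum_i\rho^{2e(i)}$. By Claim 1, a matched summand contributes $\rho^{2e(i)}(14+D(W_i)+o(R_i^{-18}))$ to the left-hand side. By Proposition \ref{prop: lower} and admissibility, the other summands together contribute at least $\rho^{2e(\theta)}(44\,\tau_e-O(\tau_\iota))$. Now we divide by $\rho^{2e(\theta)}$. The slopes of $e$ lie in $[1,9]$, so $\rho^{2e(i)-2e(\theta)}$ is at most $R_i^{18}$ for $i<j$ and at most $\rho^{2(j-\theta)}$ for $i\ge j$. This proves Claim 2.

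\smallskip
\noindent{\bf Claim 3.} Assume in addition that $R_i\to\infty$ for all $i<j$. Let $F$ be $y_\iota^4$, $y_\iota^6$, or a product of two basic coordinates, and let $r=\deg F$. Then
\[
\sum_{l\ge j}\kappa_r(Y_l)\,F(v_l)=c_r\sum_{i\ge j}F(\lambda(i))+o\big(F(\lambda(\theta))\big)\,.
\]

\smallskip
All terms on the left of \eqref{eq: energy} are nonnegative. Taking $e=9\iota$ gives $D(W_i)=O(R_i^{-18})$. By Proposition \ref{prop: local min} and Claim 1, we obtain
\[
\kappa_r(Y_i)\,F(v_i)=\left(c_r+O(R_i^{-9})\right)F(\lambda(i))\qquad\forall\,i<j\,.
\]
The exponent of $F$ has slopes at most $8$, so $F(\lambda(i))\le R_i^8F(\lambda(\theta))$. Subtracting the matched summands from \eqref{eq: test} proves Claim 3.

\smallskip
We now prove by induction on $j\le n-1$ the following statement, up to reordering the summands and changing the signs of the pairs $(Y_l,v_l)$:
\begin{itemize}
\item[$(*)_j$] the first $j$ summands are matched and, if $j\ge1$, then $V_e=o(\rho^{2e(j-1)})$ for all $e\in\sE$.
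\end{itemize}
The statement $(*)_0$ is empty.

\smallskip
\noindent{\bf Claim 4.} If $(*)_j$ holds, then $\theta=j$ is admissible.

\smallskip
For $j=0$ this is \eqref{eq: test} with $F=y_e^2$. For $j\ge1$ and small $\rho$, let $\theta$ be the largest number in $[j-1,j]$ such that $\tau_e\le1$ for all $e$. It is admissible. Either $\theta=j$ or $\max_e\tau_e=1$, and in both cases $(*)_j$ gives $R_{j-1}\to\infty$.

Suppose that $\rho^{j-\theta}\to0$ along a subsequence. On that subsequence $\theta<j$, so $\max_e\tau_e=1$. But Claim 3 with $F=y_e^2$ gives $\tau_e\to0$ for basic $e$, and then Claim 2 gives $\tau_e\to0$ for all other $e$. This is a contradiction. Thus $\rho^{j-\theta}$ is bounded away from zero, and $V_e=O(\rho^{2e(j)})$ for all $e$.

\smallskip
\noindent{\bf Claim 5.} If $(*)_j$ holds, then $j\le n-2$ and $(*)_{j+1}$ holds.

\smallskip
For $l\ge j$ put $u_{l,e}=v_{l,e}/\rho^{e(j)}$. These numbers are bounded by Claim 4. Claim 3 with $\theta=j$ gives, for all basic $e,e'$,
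\begin{equation}\label{eq: tail}
\sum_{l\ge j}u_{l,e}u_{l,e'}\to1\,,\qquad\sum_{l\ge j}\kappa_4(Y_l)\,u_{l,\iota}^4\to-2\,,\qquad\sum_{l\ge j}\kappa_6(Y_l)\,u_{l,\iota}^6\to16\,.
\end{equation}
In particular the sums are not empty, so $j\le n-2$. Since $\kappa_4\ge-2$, we have $\sum_{l\ge j}u_{l,\iota}^4\ge1-o(1)$, whereas $\sum_{l\ge j}u_{l,\iota}^2\to1$. So one term dominates, and we may assume that $u_{j,\iota}\to1$ and $u_{l,\iota}\to0$ for $l>j$. The last two limits in \eqref{eq: tail} and Proposition \ref{prop: lower} now give $\kappa_4(Y_j)\to-2$ and $\kappa_6(Y_j)\to16$. The first limit gives $\sum_{l\ge j}(u_{l,e}-u_{l,\iota})^2\to0$. Hence $u_{j,e}\to1$ and $u_{l,e}\to0$ for all basic $e$ and all $l>j$.

To reach the other coordinates, we apply \eqref{eq: test} to the square of the cubic
\[
y_\iota\,(y_\iota\,y_{e+\iota}-y_{2\iota}\,y_e)\,,\qquad e,\,e+\iota\in\sE\,,
\]
which vanishes at all points $\lambda(i)$, and we divide by $\rho^{2e(j)+6j}$. The summands with $l<j$ contribute nonnegative terms. Those with $l>j$ contribute at least $-o(1)$, because $u_{l,\iota}\to0$. It follows that $u_{j,e+\iota}-u_{j,e}\to0$. So $u_{j,e}\to1$ for all $e\in\sE$, and the first $j+1$ summands are matched.

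For these $j+1$ summands, the choice $\theta=j$ is admissible, and we have seen that $\tau_e\to0$ for basic $e$. Claim 2, with $j+1$ in place of $j$, extends this to all $e$. This proves $(*)_{j+1}$ and Claim 5.

\smallskip
By induction $(*)_{n-1}$ holds, which contradicts Claim 5. This proves the first assertion of the theorem. The bound on $\sigma_k(p)$ follows from \eqref{eq: sandwich}. Since $b\ge\max\{2,k/9\}$, this bound and Theorem \ref{thm: finite} give $\sigma_k(p)=k^{\Theta(p)}$.
\end{proof}

The need for exponentially many factors is not confined to a set of measure zero.

\begin{corollary}\label{cor: open}
In the setting of Theorem \ref{thm: exp}, let $\binom{p+k-1}{k}\le m\le n-p$. Then there is a nonempty open set of tuples for which the minimal number of factors is exactly $m$.
\end{corollary}

\begin{proof}
Let $Z$ be the closure of $\model{m-1}$. If $\model{m}\subset Z$, then $Z+\sF_1\subset Z$ by \eqref{eq: sandwich}, and so $\model{\infty}\subset Z\subset\overline{\sF_{n-1}}$. This contradicts Theorem \ref{thm: exp}. Hence $\model{m}\not\subset Z$, and by Remark \ref{rmk: full} the interior of $\model{m}$ is not contained in $Z$ either.
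\end{proof}

\begin{remark}
These results concern exact fit, and the examples above involve extremely small scales. At a fixed precision, polynomially many factors suffice, by the classical device of accompanying Poisson laws. Let $X$ be a sum of independent centered summands $Z_l$, with covariance matrix $I_p$. At most $p/\delta$ summands have $\E\|Z_l\|^2>\delta$. We replace each of the others by the compound Poisson vector whose cumulants are the moments of $Z_l$. This preserves the cumulants of orders $2$ and $3$. By \eqref{eq: cumulant vs moment} and Rosenthal's inequality, it changes $\sC_X^{(r)}$ by $O(\delta\,\E\|X\|^{r-2})$ for $r\ge4$. Proposition \ref{prop: moments}$(a)$ then reduces the compound Poisson part to $N_k$ Poisson summands. So $N_k+p/\delta$ factors achieve this precision.
\end{remark}

It remains to show that the saturated model does not fit every distribution. The set $\model{\infty}$ is invariant under linear changes of coordinates, so we normalize $X$ to be centered with covariance matrix $I_p$. Consider the quadratic form
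\[
Q_X(A)=\sum_{l=1}^p\Big(\sum_{i,j}(\sC_X^{(3)})_{ijl}A_{ij}\Big)^2-\sum_{i,j,l,s}(\sC_X^{(4)})_{ijls}A_{ij}A_{ls}
\]
on symmetric matrices $A$. Let $\mu_1,\mu_2,\ldots$ be its eigenvalues with respect to the Frobenius inner product.

\begin{theorem}\label{thm: ineq}
Let $k\ge4$. If the tuple of $X$ belongs to $\model{\infty}$, then
\begin{equation}\label{eq: universal}
\sum_{\mu_j>0}\sqrt{\mu_j/2}\ \le\ p\,.
\end{equation}
Equality holds if the coordinates of $X$ are independent and take two values each. For the uniform distribution on the sphere of radius $\sqrt p$, the left-hand side equals
\begin{equation}\label{eq: sphere}
1+(p-1)\sqrt{(p+2)/2}\,.
\end{equation}
Hence, for $p\ge2$, the tuple of this distribution is not in the closure of $\model{\infty}$.
\end{theorem}

\begin{proof}
We may assume that $X=\sum_lY_lv_l$ with standardized $Y_l$, so that $\sum_lv_lv_l^T=I_p$. Put $s_l=\kappa_3(Y_l)$ and $a_l=v_l^TAv_l$. The matrix with columns $v_l$ has operator norm $1$. By \eqref{eq: additivity} and \eqref{eq: Pearson},
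\[
Q_X(A)=\Big\|\sum_ls_la_lv_l\Big\|^2-\sum_l\kappa_4(Y_l)\,a_l^2\le\sum_l\left(s_l^2-\kappa_4(Y_l)\right)a_l^2\le2\sum_la_l^2\,.
\]
By the monotonicity of eigenvalues, the left-hand side of \eqref{eq: universal} is at most the sum of the singular values of the linear map $A\mapsto(a_l)_l$. This map is a sum of maps of rank at most one, with norms $\|v_l\|^2$. The triangle inequality for the nuclear norm bounds the sum of its singular values by $\sum_l\|v_l\|^2=p$.

For independent two-valued coordinates we get $Q_X(A)=2\sum_iA_{ii}^2$, which gives equality. For the sphere, the third cumulants vanish and $\E(X^TAX)^2=\frac p{p+2}\left((\operatorname{tr}A)^2+2\operatorname{tr}A^2\right)$. Therefore
\[
Q_X(A)=\frac2{p+2}\left((\operatorname{tr}A)^2+2\operatorname{tr}A^2\right)\,.
\]
The eigenvalue $2$ occurs once, and $4/(p+2)$ occurs $(p-1)(p+2)/2$ times. This gives \eqref{eq: sphere}, which exceeds $p$ for $p\ge2$. Finally, the left-hand side of \eqref{eq: universal} is a continuous function of the tuple wherever the covariance matrix is invertible.
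\end{proof}

\begin{example}
Let $S$ be uniform on the sphere of radius $\sqrt p$, let $G$ be an independent standard Gaussian vector, and put $X_s=\sqrt s\,S+\sqrt{1-s}\,G$. The left-hand side of \eqref{eq: universal} is $s$ times \eqref{eq: sphere}. So no number of factors reproduces the cumulants of $X_s$ up to order four when
\[
s>\frac{p}{p-1}\sqrt{\frac2{p+2}}\,.
\]
In high dimension, a vanishing share of the variance is thus enough to refute the model.

This threshold is asymptotically exact when $p$ is a power of $4$. In that case $\R^p$ has $p/2+1$ mutually unbiased orthonormal bases, and their vectors $u_l$ satisfy $\sum_l\langle u_l,t\rangle^4=\frac32\|t\|^4$, see \cite{CCKS}. For $s=\sqrt{2/(p+2)}$, both $X_s$ and the Rademacher sum $s\sum_l\xi_lu_l$ have covariance matrix $I_p$, vanishing third cumulants, and fourth cumulant form $-12\|t\|^4/(p+2)^2$. Smaller values of $s$ are obtained by rescaling and adding Gaussian noise.
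\end{example}

\end{document}
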